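# Tight Bounds on Reusing Realizations in Noisy Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function $f$ on $n$ elements, given as the mean of random monotone *realizations*. Each realization may be evaluated on at most $q\ge2$ adaptively chosen sets. The goal is a set of size at most $\kappa$ with expected value at least $\rho f(OPT)-\epsilon$, for a fixed $\rho\in(0,1-1/e)$. Let $R$ bound the marginal gains of the realizations, and let $K=\kappa R/\epsilon$. Chen, Xing and Crawford obtain $\tilde O(nK)$ evaluations both without reuse and with unlimited reuse.

We determine the optimal cost for every $q\ge 2$, up to factors depending only on $\rho$, whenever $n/\kappa$ and $R/\epsilon$ exceed a constant depending on $\rho$. The optimal number of realizations is $\Theta(nK/q+K\log(n/\kappa))$. If $R$ also bounds the values of the realizations, the saving is initially exponential in $q$, and the optimal number is
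$$\Theta\Big(\frac{nK}{2^q}+\frac{nK\log 2\kappa}{\kappa q}+K\log\frac n\kappa\Big).$$
In both cases, the optimal expected number of evaluations is obtained by adding $n\log K$, provided that sets of any size can be evaluated. One algorithm attains all of these bounds, and it works under any matroid constraint of rank $\kappa$.

## 1 Introduction

A function $f:2^U\to\mathbb R_{\ge0}$ on a ground set of size $n$ is submodular if the marginal gain $\Delta f(S,u)=f(S\cup\{u\})-f(S)$ of an element $u\notin S$ cannot increase as $S$ grows. It is monotone if these gains are nonnegative. Such functions model coverage, data summarization and influence in social networks. In influence maximization (Kempe et al., 2003), $f(S)$ is the expected number of nodes reachable from $S$ in a random graph. An algorithm learns about this expectation by drawing graph realizations and evaluating sets on them.

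Chen, Xing and Crawford (2023, Appendix D.1) compare two ways of doing so. Their algorithm `CTG2` draws a fresh realization for each sample of a marginal gain. The *sampling-before-hand* algorithm stores many realizations and runs threshold greedy on their average. For a budget $\kappa$, an additive error $\epsilon$ and a range $R$, put
$$K=\kappa R/\epsilon .$$
At a fixed ratio and failure probability, both analyses give $O(nK\log^2n)$ evaluations. This leaves two questions. Is the product $nK$ necessary? Does it help to evaluate the same realization again?

We answer both by allowing $q$ evaluations per realization. A fresh sample of a marginal gain corresponds to $q=2$, and storage to $q=\infty$. The answer depends on what $R$ bounds. The guarantee of `CTG2` assumes that it bounds the *gains* of a realization, whereas in influence maximization it also bounds the *values*. Define
$$N_{\rm gain}=\frac{nK}{q}+K\log\frac{en}{\kappa},\qquad N_{\rm val}=\frac{nK}{2^q}+\frac{nK\log2\kappa}{\kappa q}+K\log\frac{en}{\kappa},$$
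and write $N_\star$ for whichever applies. For the guarantee $\mathbb Ef(S)\ge\rho f(OPT)-\epsilon$ with $\rho$ fixed, our contributions are the following.

1. In Section 3 we prove lower bounds under a cardinality constraint, for any $\rho\in(0,1]$, $n\ge64\kappa/\rho$ and $\epsilon\le\rho R/24$.
   - (a) Every algorithm needs $\Omega(N_\star)$ realizations and $\Omega(N_\star+n\log K)$ evaluations.
   - (b) An algorithm that evaluates only sets of size at most $s$ also needs $\Omega(nK/s)$ evaluations.
   - (c) With bounded gains, an algorithm that sees only marginal gains needs $\Omega(nK)$ of them, however often it reuses realizations. Thus `CTG2` is optimal for its oracle up to logarithmic factors.
2. In Section 4 we introduce `Crossing Sample`, which estimates many marginal gains from one realization by comparing sets with a single random threshold.
3. In Section 5 we use it to match (a) and (b) simultaneously, for $q\ge2$, $\rho<1-1/e$ and $s$ at least a sufficiently large constant times $\kappa$. The algorithm handles any matroid of rank $\kappa$ and holds one realization at a time.

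For unrestricted set sizes, the optimal number of evaluations therefore has the following order.

| | $q=2$ | $q=2+\lceil\log_2\kappa\rceil$ | $q=\infty$ |
|---|---|---|---|
| Bounded gains | $nK$ | $nK/\log2\kappa$ | $n\log K+K\log(n/\kappa)$ |
| Bounded values | $nK$ | $nK/\kappa+n\log K$ | $n\log K+K\log(n/\kappa)$ |

Unlimited reuse turns the product $nK$ into $\tilde\Theta(n+K)$. We count evaluations rather than running time, and we do not determine the optimal dependence on $1-1/e-\rho$.

### 1.1 Related Work

Singla et al. (2016) and Chen et al. (2023) give adaptive sampling algorithms for independently repeatable noise. Access to random submodular realizations is studied by Karimi et al. (2017) and Hassani et al. (2020). Those works count stochastic gradients, and one gradient may take $n+1$ evaluations of a realization. Schwartzman (2024) studies mini-batches from a finite sum, with evaluation bounds that are again products of $n$ and a sample size. Multi-point feedback has been studied for convex optimization (Agarwal et al., 2010) and submodular minimization (Ito, 2019).

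With an exact oracle, query lower bounds are due to Li et al. (2022) and to Peng and Rubinstein (2025), who obtain $\tilde\Omega(n)$ through communication complexity. With noise, Tajdini et al. (2024) bound regret against a greedy benchmark. Contribution 1(c) is close to known bounds for selecting the best $\kappa$ arms (Zhou et al., 2014). These results do not address the number of evaluations per realization.

The closest work in technique is that of Han et al. (2018) on distributed estimation. They show that the value of a sample can grow either exponentially or linearly in the number of bits sent about it. Lemma 4(2) adapts their two geometric inequalities, using a form of the refined Pinsker inequality of Ordentlich and Weinberger (2005). For bounded gains our instances return real numbers, so counting bits is not enough. Price and Woodruff (2013) bound the information in adaptive linear measurements under Gaussian noise. Our noise must be bounded, and we use the cube slicing theorem of Ball (1989) instead. See Rudelson and Vershynin (2015) for related density bounds.

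Our algorithm also uses earlier ideas:

- the non-oblivious weights of Filmus and Ward (2014) and Zhang et al. (2022);
- binary search along a chain (Chakrabarty et al., 2017; Axelrod et al., 2020);
- entropy combined with a logarithmic barrier (Bubeck et al., 2018);
- stopping once enough mass has been observed (Dagum et al., 2000).

## 2 Preliminary Definitions and Notations

An *instance* is a distribution over monotone functions $f_\omega:2^U\to\mathbb R_{\ge0}$ with $f_\omega(\emptyset)=0$, whose mean $f=\mathbb Ef_\omega$ is submodular. It is *gain-bounded* if all marginal gains of all realizations are at most $R$. It is *value-bounded* if $f_\omega(U)\le R$ always, which is a stronger condition.

As in Chen et al. (2023), MSMC and MSMM denote maximization of $f$ under a cardinality constraint $\kappa$ and under a known matroid of rank $\kappa$. We write $OPT$ for an optimal solution, which we take to be a base.

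**Queries.** An algorithm has access to independent realizations. A query names a realization and a set $S$, and returns $f_\omega(S)$. A realization is *opened* by its first query. Each realization may receive at most $q$ queries, each of size at most $s$. Either limit may be infinite. Algorithms may be randomized and adaptive, may return to earlier realizations, and must halt almost surely.

**Costs.** An algorithm is *$(\rho,\epsilon)$-correct* on a class of instances if it outputs a feasible $S$ with $\mathbb Ef(S)\ge\rho f(OPT)-\epsilon$ on each of them. Its costs $N$ and $Q$ are the suprema, over the class, of the expected numbers of opened realizations and of queries. Thus $Q\ge N$. Hidden constants in our results depend only on $\rho$.

**Other notation.** The multilinear extension is $\mathbf F(x)=\mathbb Ef(S(x))$, where $S(x)$ contains each $i$ independently with probability $x_i$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. Logarithms are natural unless a base is shown.

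## 3 Lower Bounds

### 3.1 Instance Description

Let $M=12/\rho$. Given $A\subseteq U$ and parameters $p,\gamma$, draw the following independent variables:

- an *activation* bit $a$ with mean $\gamma$;
- bits $X_i$ with mean $Mp$ for $i\in A$ and mean $p$ otherwise;
- variables $Z_i,Z_i'$ uniform on $[0,1]$.

Put $W_i=X_i+\frac p2(Z_i+Z_i')$. A realization has one of two types:
$$\text{coverage: } f_\omega(S)=Ra\cdot\mathbf 1[X_i=1\text{ for some }i\in S],\qquad \text{additive: } f_\omega(S)=\frac{Ra}2\sum_{i\in S}W_i .$$
Both types are submodular. The first is value-bounded and the second is gain-bounded. We use four families, all with $\gamma=1/(pK)$.

| Family | Type | $p$ | $\gamma$ |
|---|---|---|---|
| I | coverage | $1/K$ | $1$ |
| II | coverage | $1/(2M\kappa)$ | $2M\kappa/K$ |
| III | additive | $1/(2M)$ | $2M/K$ |
| IV | additive | $1/K$ | $1$ |

### 3.2 Theoretical Guarantee

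**Theorem 1.** *Let $\rho\in(0,1]$, $n\ge64\kappa/\rho$, $0<\epsilon\le\rho R/24$ and $q,s\ge1$. The following hold for any algorithm for MSMC.*

1. *If it is $(\rho,\epsilon)$-correct on value-bounded instances, then $N=\Omega(N_{\rm val})$ and $Q=\Omega(N_{\rm val}+n\log K+nK/s)$.*
2. *If it is $(\rho,\epsilon)$-correct on gain-bounded instances, then $N=\Omega(N_{\rm gain})$ and $Q=\Omega(N_{\rm gain}+n\log K+nK/s)$.*
3. *If it is $(\rho,\epsilon)$-correct on gain-bounded instances and its queries return only marginal gains $\Delta f_\omega(S,u)$, then $Q=\Omega(nK)$, even for $q=s=\infty$.*

*All three statements remain true if every realization is promised to be submodular.*

The proof is in Appendix B. A correct algorithm must find a constant fraction of a hidden set $A$ of size $\kappa$. This requires $\Omega(n)$ units of information in total, and we bound how much one realization can supply.

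## 4 Crossing Sampling Algorithm

Fix $\alpha\in(0,1/12)$, and let $L$ be the power of two in $[\kappa/\alpha,2\kappa/\alpha)$. Let $x\in(0,1]^U$ have $\sum_ix_i=\kappa$.

A *chain* consists of independent entries $u_1,\dots,u_L$. Each equals $i\in U$ with probability $x_i/L$ and is blank otherwise. Let $S_j$ be the set of nonblank entries among the first $j$. Define
$$c_j=(1-1/L)^{L-j},\qquad H(x)=\mathbb Ef(S_L),\qquad g_i(x)=\frac1L\sum_{j=1}^Lc_j\,\mathbb E\Delta f(S_{j-1},i).$$

`Crossing Sample` estimates $g(x)$. Its parameters are powers of two $\ell\le L$ and $b\le m$. We put $V=RL/(m\ell)$.

**Algorithm 1: `Crossing Sample`$(x)$**

1. Choose $k$ uniformly from $\{0,\ell,2\ell,\dots,L-\ell\}$. Draw a prefix $u_1,\dots,u_k$ and $m$ independent *continuations* $u_{k+1},\dots,u_{k+\ell}$.
2. Open a realization and set $w=f_\omega(S_k)+\xi$, with $\xi$ uniform on $[0,R)$.
3. Place the continuations at the leaves of $m/b$ complete binary trees with $b$ leaves each. The set of a node is the union of $S_k$ and all continuations below it. Call the node *positive* if $f_\omega$ exceeds $w$ on its set. Query every root, and both children of every positive internal node.
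4. At each positive leaf, find by binary search the position $j$ where that continuation *crosses* the threshold: $f_\omega(S_{j-1})\le w<f_\omega(S_j)$.
5. Start from $\hat g=0$. For each crossing, at a position $j$ with $u_j=i$, add $Vc_j/x_i$ to $\hat g_i$. Return $\hat g$.

**Theorem 2.** *Suppose that the instance is value-bounded, or that it is gain-bounded and $\ell=1$. Then `Crossing Sample` satisfies the following.*

1. *For every $i$, $\mathbb E\hat g_i=g_i(x)$ and $\mathbb E\hat g_i^2\le(R+V/x_i)\,g_i(x)$.*
2. *It makes at most $m(2+\log_2\ell)$ queries, each of size at most $L+b\ell$.*
3. *Its expected number of queries is at most $1+m/b+(2\log_2b+\log_2\ell)H(x)/V$.*

The proof is in Appendix C. The second item enforces the limit $q$, and the third controls the total cost.

## 5 Monotone Submodular Maximization with Reused Realizations

### 5.1 Algorithm Description

Fix $\rho\in(0,1-1/e)$ and let $\alpha=(1-1/e-\rho)/8$. Delete any loops of the matroid, and let $\mathcal P$ be its base polytope.

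Take $\ell=1$ for gain-bounded instances and $\ell=\min\{L,2^{q-2}\}$ for value-bounded instances. Let $m$ be the largest power of two such that
$$m(2+\log_2\ell)\le q\qquad\text{and}\qquad nV\ge R\kappa\log(en/\kappa).\tag{1}$$
For $q\ge2$, the choice $m=1$ satisfies both conditions. Put $K'=\min\{K,s/2\}$, and let $b$ be the largest power of two not exceeding $\min\{m,\max\{1,K'/\ell\}\}$.

Finally, let $\psi(z)=Rz\log z-V\log z$, with Bregman divergence
$$D(y,x)=\sum_i\big[\psi(y_i)-\psi(x_i)-\psi'(x_i)(y_i-x_i)\big].$$

**Algorithm 2: `Crossing Ascent`**

1. Set $x^1=\arg\max_{x\in\mathcal P}\sum_i\log x_i$ and $\mathcal P_\alpha=\alpha x^1+(1-\alpha)\mathcal P$. Set $\eta=\alpha^2/2$ and $\Lambda=6nV/\alpha^5$.
2. For $t=1,2,\dots$:
   - Obtain $\hat g^t$ from `Crossing Sample`$(x^t)$, and set $h_i^t=\min\{\hat g_i^t,\,(R+V/x_i^t)/\alpha\}$.
   - Set $x^{t+1}=\arg\max_{x\in\mathcal P_\alpha}\{\eta\langle h^t,x\rangle-D(x,x^t)\}$.
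   - If $\sum_{r\le t}(\epsilon+\langle h^r,x^r\rangle)\ge\Lambda$, set $\tau=t$ and leave the loop.
3. Choose $t$ uniformly from $\{1,\dots,\tau\}$ and return the swap rounding of $x^t$.

### 5.2 Theoretical Guarantee

**Theorem 3.** *Let $\rho\in(0,1-1/e)$, $0<\epsilon\le R/2$, $q\ge2$ and $s\ge4\kappa/\alpha$. On either class of instances, `Crossing Ascent` respects the limits $q$ and $s$, and the following hold.*

1. *It is $(\rho,\epsilon)$-correct for MSMM.*
2. *It always opens $O(N_\star)$ realizations.*
3. *It makes $O(N_\star+n\log K+nK/s)$ queries in expectation.*

The proof is in Appendix D. Since MSMC is a special case of MSMM, Theorems 1 and 3 match wherever both apply. Appendix A compares them with the bounds of Chen et al. (2023).

# Appendix

## A Comparison with `CTG2` and Sampling-before-hand

A guarantee $f(S)\ge\rho f(OPT)-\epsilon$ with probability $1-\delta$ implies $((1-\delta)\rho,\epsilon)$-correctness. So Theorem 1 applies to the algorithms of Chen et al. (2023). With tolerance $\epsilon/(2\kappa)$ and a fixed ratio and failure probability, `CTG2` takes $O(nK\log2\kappa\log n)$ samples. By Theorem 1(3), only the logarithmic factors can be removed from this worst-case bound.

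Sampling-before-hand uses $O(K\log n)$ realizations, which is nearly optimal. Its $\tilde O(nK)$ evaluations exceed the optimum by a factor $\min\{n,K\}$, up to logarithms.

For example, consider influence maximization with the seeds counted as influenced. Then $R=n$ and $f(OPT)\ge\kappa$. Taking $\epsilon$ to be a small constant times $\kappa$ gives any fixed ratio below $1-1/e$ in expectation, with no additive loss and $K=\Theta(n)$. Both earlier bounds become $\tilde O(n^2)$. With $q=s=\infty$, Theorem 3 uses $O(n\log n)$ evaluations.

## B Appendix for Section 3

The hypotheses of Theorem 1 give $K\ge2M\kappa$. Hence every family has $\gamma\le1$, $Mp\le1/2$ and $p\le1/24$, and the coverage families have $\kappa Mp\le1/2$. We first study one realization, then prove the theorem.

### B.1 Information in One Realization

**Lemma 4.** *Fix a family and a hidden set $B$, and condition on $a=1$. Consider a deterministic adaptive procedure that makes at most $q<\infty$ queries to one realization, each of size at most $s$. Let $Y$ be its sequence of answers and $\bar q$ its expected number of queries. Define*
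$$J=\mathbb E\sum_{i\notin B}\big(\mathbb E[X_i\mid Y]-p\big)^2 .$$

1. *For either type, $J\le ps\bar q$.*
2. *For the coverage type, $J\le2^qp$ and $J\le2\bar q/\log_2(1/p)$.*
3. *For the additive type, $J\le9q$.*

*Proof.* **Part 1.** Let $T_i$ indicate that $i$ occurs in some query. It is a function of $Y$. Until $i$ first occurs, the answers do not involve coordinate $i$. So $T_i$ is independent of $X_i$, and $\mathbb E[X_i\mid Y]=p$ when $T_i=0$. By Jensen's inequality, the $i$-th term of $J$ is at most $\mathbb E[T_i(X_i-p)^2]\le p\,\mathbb ET_i$. Finally, $\sum_i\mathbb ET_i\le s\bar q$.

**Part 2.** Answers are binary, so $Y$ takes at most $2^q$ values. Let $E$ be the event that it takes a given value. The variables $X_i-p$ with $i\notin B$ are orthogonal and have variance at most $p$. Bessel's inequality gives
$$\sum_{i\notin B}\big(\mathbb E[\mathbf 1_E(X_i-p)]\big)^2\le p\Pr(E).$$
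The contribution of $E$ to $J$ is the left side divided by $\Pr(E)$. Thus $J\le2^qp$.

For either type, independence of the $X_i$ and Lemma 6 give the mutual information bound
$$I(X;Y)\ge\sum_{i\notin B}I(X_i;Y)=\sum_{i\notin B}\mathbb E\,\mathrm{kl}\big(\mathbb E[X_i\mid Y],p\big)\ge\frac J2\log\frac1p.\tag{2}$$
For the coverage type, the possible answer sequences form a binary prefix code. The entropy of $Y$ is therefore at most $\bar q\log2$, and (2) gives the second bound.

**Part 3.** Each query reveals a linear function of $W$. Omit queries that are linear combinations of earlier ones, and append queries until there are exactly $d=\min\{q,n\}$ independent ones. This loses no information.

Apply Gram–Schmidt to their indicator vectors, obtaining $e_1,\dots,e_d$. Let $v_t=\langle e_t,W-\mathbb EW\rangle$. The vector $v$ determines $Y$, and $e_t$ is a function of $v_1,\dots,v_{t-1}$. Extend this rule to impossible answers by choosing arbitrary independent queries. Let $G(v)$ be the matrix with rows $e_1,\dots,e_d$. It takes finitely many values.

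For a fixed matrix $G$ and a Borel set $E\subseteq\{z:G(z)=G\}$, induction on the queries shows that
$$v\in E\quad\Longleftrightarrow\quad G(W-\mathbb EW)\in E.\tag{3}$$
Consequently, a pointwise bound on the density of $G(W-\mathbb EW)$ that holds for every fixed $G$ also holds for the density of $v$. The same is true conditionally on $X$.

Fix $G$ with orthonormal rows. Write $G(W-\mathbb EW)=v'+v''$, where $v'$ and $v''$ are the centered versions of $G(X+\frac p2Z)$ and $G(\frac p2Z')$. These vectors are independent. By Lemma 8, each has density at most
$$D_0=(2\sqrt2/p)^d,$$
and so does their sum conditionally on $X$. By (3), the conditional differential entropy satisfies $\mathrm h(v\mid X)\ge-\log D_0$.

Each of $X+\frac p2Z$ and $\frac p2Z'$ has independent coordinates in $[0,2]$. Hoeffding's lemma gives $\mathbb Ee^{\langle\beta,v'\rangle}\le e^{\|\beta\|^2/2}$ for all $\beta\in\mathbb R^d$. Averaging over $\beta\sim\mathcal N(0,I_d/2)$ gives $\mathbb Ee^{\|v'\|^2/4}\le2^{d/2}$. The same holds for $v''$.

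If $v'+v''=z$, one summand has norm at least $\|z\|/2$. Splitting the convolution integral accordingly, the density of the sum at $z$ is at most
$$D_0\Big[\Pr\big(\|v'\|\ge\tfrac12\|z\|\big)+\Pr\big(\|v''\|\ge\tfrac12\|z\|\big)\Big]\le2(4/p)^de^{-\|z\|^2/16}.$$
By (3), this also bounds the density of $v$. Hence $\mathbb Ee^{\|v\|^2/32}\le2(4/p)^d(32\pi)^{d/2}$. Comparison with the Gaussian density proportional to $e^{-\|z\|^2/32}$, followed by Jensen's inequality, gives
$$\mathrm h(v)\le\frac{\mathbb E\|v\|^2}{32}+\frac d2\log(32\pi)\le\log2+d\log\frac{128\pi}p .$$
Therefore
$$I(X;Y)\le\mathrm h(v)-\mathrm h(v\mid X)\le d\log\frac{512\sqrt2\,\pi}{p^2}\le2q\log\frac{48}p .$$
By (2) and $p\le1/24$, we obtain $J\le4q(1+\log48/\log24)\le9q$. ∎

### B.2 Proof of Theorem 1

Fix a family on which the algorithm is correct.

**Step 1: the output intersects the hidden set.** Let $|A|=\kappa$. We have $R\gamma p=\epsilon/\kappa$, and in the coverage families $1-(1-Mp)^\kappa\ge\kappa Mp/2$. Thus, for both types and all $|S|\le\kappa$,
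$$f(A)\ge\frac{M\epsilon}2,\qquad f(S)\le R\gamma\sum_{i\in S}\mathbb EX_i\le\epsilon+\frac{M\epsilon}\kappa|S\cap A|.$$
Correctness gives $\mathbb E|S\cap A|/\kappa\ge\rho/2-2/M=\rho/3$.

Make the algorithm stop and output $\emptyset$ if it attempts more than $t_0$ queries. There are finitely many $A$, so for large $t_0$ we still have $\mathbb E|S\cap A|\ge\rho\kappa/4$ for all of them. The costs do not increase.

The *transcript* $\Pi$ consists of the random seed and all answers. Let $P_A$ denote its law when the hidden set is $A$. A uniform pair $(A,i)$ with $i\in A$ can be generated as $(B+i,i)$, with $B$ a uniform set of size $\kappa-1$ and $i$ uniform outside $B$. Put $n'=n-\kappa+1\ge n/2$. Then some $B$ satisfies
$$r_1:=\frac1{n'}\sum_{i\notin B}P_{B+i}(i\in S)\ge\frac\rho4,\qquad r_0:=\frac1{n'}\sum_{i\notin B}P_B(i\in S)\le\frac{2\kappa}n\le\frac\rho{32}.\tag{4}$$
Pinsker's and Jensen's inequalities give
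$$\sum_{i\notin B}\mathrm{KL}(P_B\,\|\,P_{B+i})\ge2n'(r_1-r_0)^2\ge\frac{\rho^2n}{25}.\tag{5}$$

**Step 2: the divergence splits over realizations.** In this step and the next, expectations refer to the hidden set $B$, which also defines an instance of the class. Number the realizations $1,\dots,t_0$ in the order of opening, with unopened ones last. Let $X^j$ be the bit vector of realization $j$, and put $y_{ji}=\mathbb E[X_i^j\mid\Pi]-p$.

The realizations are conditionally independent given the transcript. This follows by induction on the queries, since each answer depends only on the past and on one realization selected by the past.

Replacing $B$ by $B+i$ multiplies the density of realization $j$ by $1+\theta(X_i^j-p)$, where $\theta=(M-1)/(1-p)\le M$. Hence
$$\frac{dP_{B+i}}{dP_B}(\Pi)=\prod_{j\le t_0}(1+\theta y_{ji}).$$
Every factor is at least $(1-Mp)/(1-p)\ge1/2$, and $\mathbb Ey_{ji}=0$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, we get $\mathrm{KL}(P_B\|P_{B+i})\le M^2\sum_j\mathbb Ey_{ji}^2$. With (5),
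$$\mathcal J:=\sum_j\mathbb E\sum_{i\notin B}y_{ji}^2=\Omega(n).\tag{6}$$

**Step 3: apply Lemma 4.** Fix $j$. By Jensen's inequality, its term in $\mathcal J$ can only increase if we also reveal its activation bit and all other realizations. Condition on these and on the seed. The queries to realization $j$ then form a deterministic adaptive procedure, whose answers determine $\Pi$. So Lemma 4 applies.

The contribution is zero unless realization $j$ is opened and active. Whether it is opened is independent of its activation bit, so the expected number of such realizations is at most $\gamma N$. Combining Lemma 4 with (6) gives the following.

| Family | Upper bound on $\mathcal J$ | Consequence |
|---|---|---|
| I | $2^qpN$ | $N=\Omega(nK/2^q)$ |
| I | $2Q/\log_2(1/p)$ | $Q=\Omega(n\log K)$ |
| I | $psQ$ | $Q=\Omega(nK/s)$ |
| II | $2\gamma qN/\log_2(1/p)$ | $N=\Omega\big(nK\log(2\kappa)/(\kappa q)\big)$ |
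| III | $9\gamma qN$ | $N=\Omega(nK/q)$ |

In Family IV, a marginal gain query can be simulated by one singleton query. Lemma 4(1) with $s=1$ then gives $\mathcal J\le Q/K$, which proves statement 3.

**Step 4: the term $K\log(en/\kappa)$.** This is a standard Fano argument in Family I. Reveal each realization completely when it is opened. The chain rule and data processing give
$$\mathrm{KL}(P_{B+i}\,\|\,P_B)\le N\,\mathrm{kl}(Mp,p)\le\frac{NM\log M}K .$$
By data processing, convexity and (4), the average of the left side over $i\notin B$ is at least
$$\mathrm{kl}(r_1,r_0)\ge r_1\log\frac{r_1}{er_0}\ge\frac\rho4\log\frac{\rho n}{8e\kappa}=\Omega\Big(\log\frac{en}\kappa\Big).$$
The last step uses $\rho n/(8e\kappa)\ge8/e>e$. Thus $N=\Omega(K\log(en/\kappa))$.

Families I and II are value-bounded, and all families are gain-bounded. Taking the largest applicable bound and using $Q\ge N$ proves statements 1 and 2. ∎

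## C Appendix for Section 4

*Proof of Theorem 2.* Realizations are monotone, so every ancestor of a positive leaf is positive. Each positive leaf has exactly one crossing. The procedure therefore finds all crossings.

**Part 1.** Under either hypothesis, $f_\omega$ increases by at most $R$ along a continuation. Conditionally on everything except $\xi$, the continuation thus crosses at position $j$ with probability $\Delta f_\omega(S_{j-1},u_j)/R$.

Fix $i$. Let $C_r=c_j$ if continuation $r$ crosses at a position $j$ with $u_j=i$, and let $C_r=0$ otherwise. Each position lies in $(k,k+\ell]$ with probability $\ell/L$, so
$$\mathbb EC_r=\frac\ell L\sum_{j=1}^Lc_j\,\frac{x_i}L\,\frac{\mathbb E\Delta f(S_{j-1},i)}R=\frac{x_ig_i(x)}{mV}.$$
Since $\hat g_i=(V/x_i)\sum_rC_r$, the estimate is unbiased.

For $r'\ne r$, the variable $C_{r'}$ is at most the indicator that continuation $r'$ contains $i$. This indicator is independent of $C_r$ and has mean at most $\ell x_i/L$. Also $C_r^2\le C_r$. Hence
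$$\mathbb E\hat g_i^2\le\frac V{x_i}\Big(1+\frac{m\ell x_i}L\Big)g_i(x)=\Big(\frac V{x_i}+R\Big)g_i(x).$$

**Part 2.** There is one query to the prefix. There are at most $2m-1$ queries to tree nodes and at most $m\log_2\ell$ in binary searches. Every queried set lies in the union of the prefix and $b$ continuations.

**Part 3.** Averaged over $k$, one continuation increases $f$ by $\ell H(x)/L$ in expectation. The sets are independent of the realization, and $f$ is submodular. So the union of $z$ continuations increases $f_\omega$ by at most $z\ell H(x)/L$ in expectation.

A node with $z$ leaves is therefore positive with probability at most $z\ell H(x)/(LR)$. Its level has $m/z$ nodes, of which at most $H(x)/V$ are positive in expectation. Each positive internal node causes two queries, and each positive leaf causes $\log_2\ell$. Summing over the levels and adding the prefix and the roots gives the bound. ∎

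## D Appendix for Section 5

We first relate $g$ and $H$ to the optimum, then prove the theorem.

**Lemma 5.** *For $x\in\mathcal P$ with positive coordinates, write $g=g(x)$ and $H=H(x)$. Then:*

1. $H/e\le\langle g,x\rangle\le H$;
2. $\langle g,\mathbf 1_{OPT}-x\rangle\ge(1-1/e)f(OPT)-H$;
3. $\mathbf F(x)\ge(1-\alpha)H$.

*Proof.* Let $H_j=\mathbb Ef(S_j)$. Then $\langle g,x\rangle=\sum_{j=1}^Lc_j(H_j-H_{j-1})$, and $1/e\le c_j\le1$ for $1\le j\le L$. This proves part 1.

Monotonicity and submodularity give $\sum_{i\in OPT}\mathbb E\Delta f(S_{j-1},i)\ge f(OPT)-H_{j-1}$. Since $c_{j-1}=(1-1/L)c_j$,
$$\langle g,\mathbf 1_{OPT}-x\rangle\ge\frac{f(OPT)}L\sum_{j=1}^Lc_j-\sum_{j=1}^L(c_jH_j-c_{j-1}H_{j-1})=(1-c_0)f(OPT)-H.$$
Part 2 follows from $c_0\le1/e$.

For part 3, take $L$ independent copies of $S(x/L)$. Their union contains each $i$ independently with probability at most $x_i$, so its expected value is at most $\mathbf F(x)$. Each copy equals $\{i\}$ with probability at least $(1-\kappa/L)x_i/L\ge(1-\alpha)x_i/L$. The union can therefore be coupled to contain a chain whose entries have been erased independently with probability $\alpha$. Erasing earlier entries can only increase the marginal gain of a surviving entry. So the erased chain has expected value at least $(1-\alpha)H$. ∎

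*Proof of Theorem 3.* Write $g^t=g(x^t)$ and $\Sigma=\sum_{t\le\tau}H(x^t)$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. Since $\min\{z,c\}\ge z-z^2/c$, Theorem 2 gives
$$(1-\alpha)g_i^t\le\mathbb E_th_i^t\le g_i^t.\tag{7}$$

**Step 1: the starting point.** Optimality of $x^1$ implies
$$\sum_i y_i/x_i^1\le n\quad\text{for all }y\in\mathcal P.\tag{8}$$
Take $y=\alpha x^1+(1-\alpha)\mathbf 1_{OPT}\in\mathcal P_\alpha$. The coordinates of $y$ and $x^1$ both sum to $\kappa$, so
$$D(y,x^1)=R\sum_iy_i\log\frac{y_i}{x_i^1}+V\sum_i\Big(\frac{y_i}{x_i^1}-1-\log\frac{y_i}{x_i^1}\Big).$$
The first sum is at most $\kappa\log(n/\kappa)$, by $y_i\le1$, Jensen's inequality and (8). The second is at most $n\log(1/\alpha)$, by (8) and $y\ge\alpha x^1$. With (1), we obtain $D(y,x^1)\le nV(1+\log(1/\alpha))\le nV/\alpha$.

**Step 2: an inequality valid on every run.** Optimality of $x^{t+1}$ gives the usual mirror ascent bound
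$$\eta\langle h^t,y-x^t\rangle\le D(y,x^t)-D(y,x^{t+1})+\big[\eta\langle h^t,x^{t+1}-x^t\rangle-D(x^{t+1},x^t)\big].$$
The bracket is a sum of concave functions of the coordinates of $x^{t+1}$. We have
$$\psi'((1+\alpha)x_i^t)-\psi'(x_i^t)=R\log(1+\alpha)+\frac{\alpha V}{(1+\alpha)x_i^t}\ge\frac\alpha2\Big(R+\frac V{x_i^t}\Big)\ge\eta h_i^t .$$
So the $i$-th function is maximized at a point no larger than $(1+\alpha)x_i^t$, and its maximum is at most $\alpha\eta h_i^tx_i^t$. Put $\Gamma=2nV/\alpha^4$, so that $D(y,x^1)/\eta\le\Gamma$ and $3\Gamma=\alpha\Lambda$. Summing over $t$ gives
$$(1-\alpha)\sum_{t\le\tau}\langle h^t,\mathbf 1_{OPT}\rangle\le(1+\alpha)\sum_{t\le\tau}\langle h^t,x^t\rangle+\Gamma.\tag{9}$$

**Step 3: approximation.** We have $x^t\ge\alpha x^1$ and $\kappa R\le nV$. By (8) and the definition of $h^t$, both $\langle h^t,\mathbf 1_{OPT}\rangle$ and $\langle h^t,x^t\rangle$ lie in $[0,C]$ with $C=2nV/\alpha^2$. By Lemma 7 and (7), with probability at least $1-2\alpha$ both of the following hold:
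$$\sum_{t\le\tau}\langle h^t,\mathbf 1_{OPT}\rangle\ge(1-\alpha)^2\sum_{t\le\tau}\langle g^t,\mathbf 1_{OPT}\rangle-\Gamma,\qquad \sum_{t\le\tau}\langle h^t,x^t\rangle\le(1+\alpha)\sum_{t\le\tau}\langle g^t,x^t\rangle+\Gamma.\tag{10}$$

Assume (10). Substituting into (9) gives
$$(1-\alpha)^3\sum_{t\le\tau}\langle g^t,\mathbf 1_{OPT}\rangle\le(1+\alpha)^2\sum_{t\le\tau}\langle g^t,x^t\rangle+\alpha\Lambda.$$
Apply Lemma 5(2) on the left, collect the terms $\langle g^t,x^t\rangle$ on the right, and apply Lemma 5(1):
$$(1-\alpha)^3(1-1/e)\,\tau f(OPT)\le(1+\alpha)^2\Sigma+\alpha\Lambda .$$
The stopping rule and (10) give $\Lambda\le\tau\epsilon+(1+\alpha)\Sigma+\Gamma$. Since $\Gamma\le\Lambda/2$, this yields $\alpha\Lambda\le\tau\epsilon+3\alpha\Sigma$. As $(1+\alpha)^2+3\alpha\le1+6\alpha$, we conclude that
$$\Sigma/\tau\ge(1-9\alpha)(1-1/e)f(OPT)-\epsilon .$$

When (10) fails, $\Sigma$ is still nonnegative. Lemmas 5(3) and 9 now give
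$$\mathbb Ef(S)\ge(1-12\alpha)(1-1/e)f(OPT)-\epsilon\ge\rho f(OPT)-\epsilon .$$

**Step 4: costs.** The limit $q$ holds by (1) and Theorem 2. Query sizes are at most $L+\max\{\ell,s/2\}\le s$, because $s\ge2L$.

The stopping rule ensures $\tau\le\lceil\Lambda/\epsilon\rceil=O(nV/\epsilon)$. Doubling $m$ would violate a condition in (1), so
$$\frac{nV}\epsilon=O\Big(\frac{nK(2+\log_2\ell)}{q\ell}+K\log\frac{en}\kappa\Big).$$
For $\ell=1$, $\ell=2^{q-2}$ and $\ell=L$, the first term is respectively $O(nK/q)$, $O(nK/2^q)$ and $O(nK\log(2\kappa)/(\kappa q))$. This proves statement 2.

The stopping time $\tau$ is bounded, so optional stopping, (7) and Lemma 5(1) give
$$\mathbb E\Sigma\le\frac e{1-\alpha}\,\mathbb E\sum_{t\le\tau}\langle h^t,x^t\rangle\le\frac e{1-\alpha}(\Lambda+C)=O(nV).$$
By the choice of $b$,
$$\frac mb\le1+\frac{2m\ell}{K'}=1+O\Big(\frac{K\epsilon}{K'V}\Big),\qquad 2\log_2b+\log_2\ell=O(\log K).$$
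Summing Theorem 2(3) over the rounds bounds the expected number of queries by
$$O\Big(\frac{nV}\epsilon+\frac{nK}{K'}+\frac{\mathbb E\Sigma}V\log K\Big)=O\Big(N_\star+\frac{nK}s+n\log K\Big).$$
This proves statement 3. ∎

## E Technical Lemmas

**Lemma 6.** *For $0<p\le e^{-2}$ and $r\in[0,1]$, we have $\mathrm{kl}(r,p)\ge\frac12(r-p)^2\log(1/p)$.*

*Proof.* Put $z_t=p+t(r-p)\le p+t$. Taylor's formula gives
$$\mathrm{kl}(r,p)=(r-p)^2\int_0^1\frac{1-t}{z_t(1-z_t)}\,dt\ge(r-p)^2\int_0^1\frac{1-t}{p+t}\,dt .$$
The last integral equals $(1+p)\log(1+1/p)-1\ge\log(1/p)-1\ge\frac12\log(1/p)$. ∎

**Lemma 7.** *Let $z_t\in[0,C]$ be an adapted sequence with conditional means $\bar z_t$, and let $\alpha\in(0,1)$. Each of the following holds for all $T$ simultaneously with probability at least $1-\alpha$:*
$$\sum_{t\le T}z_t\le(1+\alpha)\sum_{t\le T}\bar z_t+\frac C{\alpha^2},\qquad \sum_{t\le T}z_t\ge(1-\alpha)\sum_{t\le T}\bar z_t-\frac C{\alpha^2}.$$

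*Proof.* For $\theta=\pm\alpha$ and $z\in[0,1]$, convexity gives $e^{\theta z}\le1+(e^\theta-1)z\le1+(\theta+\theta^2)z$. Hence
$$\exp\Big(\frac1C\sum_{t\le T}\big(\theta z_t-(\theta+\theta^2)\bar z_t\big)\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\alpha$ with probability at least $1-\alpha$. Take logarithms and use $\log(1/\alpha)\le1/\alpha$. ∎

**Lemma 8** (Ball, 1989). *Every section of $[0,1]^n$ by an affine subspace of codimension $d$ has $(n-d)$-dimensional volume at most $2^{d/2}$. Equivalently, if $Z$ is uniform on $[0,1]^n$ and $G$ has $d$ orthonormal rows, then $GZ$ has density at most $2^{d/2}$.*

Ball states the bound for sections through the center of the cube. Parallel sections are no larger, by the Brunn–Minkowski inequality.

**Lemma 9** (Chekuri et al., 2010). *Given a point $x$ in a matroid base polytope, swap rounding returns a random base $S$ with $\mathbb Ef(S)\ge\mathbf F(x)$ for every submodular $f$. It does not evaluate $f$.*
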